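# Moment Generating Function of the AoI in a System With Any Number of Sources and Packet Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Poisson sources that share one exponential server. Each source keeps at most one packet in the system, and sources are served in order of entry. Moltafet, Leinonen, and Codreanu found the moment generating function (MGF) of the age of information (AoI) for $N=2$ under a self-preemptive and a non-preemptive policy. We derive the exact MGF under both policies for every $N$ and all rates. When the sources competing with the source of interest have equal rates, the result is an explicit formula that takes $O(N)$ operations. For arbitrary rates, the same explicit formula takes $O(N^2)$ operations. It then gives the average AoI to within one mean service time under self-preemption, and six under non-preemption, uniformly in $N$ and the rates. In contrast, for generic rates the exact MGF has degree at least $2^{N-1}-1$, so every exact stochastic hybrid systems (SHS) model has exponential size. For identical competitors, we also obtain the exact MGF with general service times.

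## I. Introduction

A monitor is useful only if its information is recent. The age of information (AoI) [1] measures this by $\Delta(t)=t-U(t)$, where $U(t)$ is the generation time of the newest update delivered by time $t$. Its mean and moment generating function (MGF) are often computed with stochastic hybrid systems (SHS) [2], [3].

Moltafet, Leinonen, and Codreanu proposed source-aware packet management in [4]. In [5], they derived the MGF under the self-preemptive and non-preemptive policies for two sources and exponential service. They noted that the cost of their method grows exponentially with the number of sources.

Later exact results for any number of sources cover systems without a waiting room [6]–[8]. The closest work with a waiting room is that of Gamgam and Akar [9], where a source may have one packet waiting in addition to one in service. They compute the AoI distribution numerically, with matrices whose size grows at least exponentially in $N$.

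In this paper, we extend both theorems of [5] to any number of sources. We obtain an exact formula, together with an explicit version of polynomial cost. The explicit version is exact when the competing sources have equal rates, and its error in the average AoI is uniformly bounded otherwise. We prove that, for generic rates, no exact SHS model avoids exponential growth. For identical competitors, we also remove the assumption of exponential service.

Several ingredients are classical: the product form [10], the arrival theorem [11], sojourn time identities for closed networks [12], and the cycle formula for the AoI [13]. Our explicit formula uses flow-equivalent aggregation [14], which has also been used as a transient approximation [15]. Lemma 2 is an analytic version of the forward–backward martingale idea of [16].

## II. System Model

There are $N\ge2$ independent sources and one server. Source $j$ generates packets as a Poisson process of rate $\lambda_j>0$. Except in Theorem 4, service times are exponential with rate $\mu$, and $\rho_j=\lambda_j/\mu$. We choose the time unit so that $\mu=1$; for general $\mu$, replace $s$ by $s/\mu$.

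The source of interest is source 1, and the other $n=N-1$ sources are its *competitors*. The stationary AoI of source 1 has MGF $M(s)$, mean $\Delta_1$, and $i$th moment $\Delta_1^{(i)}$.

### A. Packet Management Policies

A packet whose source is absent from the system joins the end of the queue, or starts service if the system is empty. A packet whose source has a waiting packet replaces that packet and inherits its position. A packet whose source is in service replaces the served packet under the *self-preemptive* policy, and is discarded under the *non-preemptive* policy.

For $N=2$, these are the policies of [5]. The service order matters only for $N\ge3$, and it is the first source first serve order of [9]. We set $\chi=0$ for the self-preemptive policy and $\chi=1$ for the non-preemptive policy.

### B. Summary of the Main Results

Let $w=w_1\cdots w_k$ range over ordered lists of distinct competitors, including the empty list. Write $K(w)=k$ and $\Lambda(w)=\sum_{j\notin w}\rho_j$, where $j$ ranges over competitors. Define

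$$
\begin{aligned}
(Af)(w)&=\sum_{j\notin w}\rho_j\,[f(wj)-f(w)],\\
(Qf)(w)&=(Af)(w)+1_{\{k>0\}}[f(w_2\cdots w_k)-f(w)].
\end{aligned}
$$

Thus $Q$ generates the queue without source 1, and $A$ generates its arrivals alone.

Let $e_k$ be the coefficient of $x^k$ in $\prod_{j\ge2}(1+\rho_jx)$, and put

$$
Z=\sum_{k=0}^n k!\,e_k,\qquad \pi(w)=\frac1Z\prod_{j\in w}\rho_j,\qquad p_k=\frac{k!\,e_k}{Z},\qquad \beta_k=\frac{p_{k+1}}{p_k},
$$

with $\beta_n=0$. Write $\langle f,g\rangle=\sum_w\pi(w)f(w)g(w)$ and $\langle f\rangle=\langle f,1\rangle$. A sequence $(f_k)$ is identified with the function $f_{K(w)}$, so that $\langle f\rangle=\sum_kp_kf_k$. Finally, let

$$
m=\langle K+1\rangle,\qquad \nu=\frac{\rho_1}{1+\rho_1m},\qquad \theta=\rho_1-s,\qquad a=\frac1{1+\theta},\qquad b=\frac1{1-s},
$$

$$
\varphi_k=\sum_{i=1}^{k+1}a^i,\qquad \gamma_k=\sum_{i=1}^{k+1}b^i,\qquad R=(\theta I-Q)^{-1},\qquad B=((1-s)I-A)^{-1}.
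$$

We will see that $\nu$ is the delivery rate of source 1. Note that $\nu<\min\{\rho_1,1\}$ and $\nu m<1$.

**Theorem 1.** *For every $N\ge2$, all rates, either policy, and $\operatorname{Re}s<\min\{\rho_1,1\}$,*

$$
M(s)=\nu\left[\frac{1+\rho_1\langle\gamma\rangle+s(1+\chi\rho_1b)\langle\varphi\rangle}{\theta}+s\rho_1J\right],\qquad J=\langle\varphi,(I+\chi\rho_1B)R\gamma\rangle. \tag{1}
$$

*If $\rho_2=\dots=\rho_N$, then $J$ equals*

$$
\hat J=\sum_{k=0}^np_k\varphi_k\,(h_k+\chi\rho_1y_k), \tag{2}
$$

*where, with $c_{n+1}=d_{n+1}=y_{n+1}=h_{-1}=0$,*

$$
\begin{aligned}
c_k&=\frac1{\theta+1_{\{k>0\}}+\beta_k(1-c_{k+1})},& d_k&=c_k(\gamma_k+\beta_kd_{k+1}),\\
h_k&=c_kh_{k-1}+d_k,& y_k&=\frac{h_k+\beta_ky_{k+1}}{1-s+\beta_k}.
\end{aligned} \tag{3}
$$

*Proof.* See Section IV-A.

For equal competitors, $\beta_k=(n-k)\rho_2$, and the formula takes $O(N)$ arithmetic operations. For arbitrary rates, (2) is still defined and takes $O(N^2)$ operations. Let $\hat M$ denote (1) with $\hat J$ in place of $J$. Let $\hat\Delta_1^{(i)}$ be its $i$th derivative at zero, and $\hat\Delta_1=\hat\Delta_1^{(1)}$.

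**Theorem 2.** *For every $N\ge2$, all rates, and either policy, put $C=1+5\chi\sqrt\nu$. Then*

$$
|M(s)-\hat M(s)|\le C|s|\quad(s\le0),\qquad |\Delta_1-\hat\Delta_1|\le C, \tag{4}
$$

$$
|\Delta_1^{(i)}-\hat\Delta_1^{(i)}|\le 7\cdot8^i\,i!\;\nu\,\Delta_1^{(i)}\qquad(i\ge1). \tag{5}
$$

*Under the self-preemptive policy, (4) also holds with $C=\delta/\rho_1$. Here $\delta=(\rho_{\max}-\rho_{\min})^2/\rho_{\max}$, and the extremes are taken over the competitors.*

*Proof.* See Section IV-B.

**Theorem 3.** *Fix $N\ge2$ and either policy. For all positive rate vectors outside the zero set of a nonzero polynomial, the reduced denominator of the rational function $M(s)$ has degree at least $2^{N-1}-1$.*

*Proof.* See Section IV-C.

The SHS equations used in [3], [5] express $M(s)$ as $\mathbf u(sI-\mathbf G)^{-1}\mathbf v$, where the order of $\mathbf G$ is the number of unknowns. By Theorem 3, this number is generically exponential in $N$, however the states are chosen.

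**Theorem 4.** *Let the competitors share one rate and one service time law, and let source 1 have its own rate and law. Both laws may be arbitrary on $(0,\infty)$ with finite mean, and each packet that enters the server draws an independent service time. Under either policy and for $s<0$, $M(s)$ is given exactly by (16), which uses only $N\times N$ matrices.*

*Proof.* See Section IV-D.

## III. The Delivery-Cycle Technique to Calculate the MGF

Consider a source 1 delivery in steady state. Let $T$ be the age of the delivered packet, $X$ the list of competitors left in the system, and $Y$ the time until the next source 1 delivery. During this cycle, the AoI grows from $T$ to $T+Y$. Given $X$, the variables $T$ and $Y$ are independent. The renewal reward theorem therefore gives (cf. [13])

$$
M(s)=\frac{\mathbb E[e^{sT}u(X)]}{\mathbb E[Y]},\qquad u(w)=\frac{\mathbb E[e^{sY}\mid X=w]-1}{s}. \tag{6}
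$$

A cycle consists of an exponential period of rate $\rho_1$ in which source 1 is absent, followed by a *visit* of length $S=W+H$. Here $W$ is spent waiting and $H$ in the server. By memorylessness, $H$ can be taken as a single unit exponential variable under both policies. Replacements then change time stamps only.

The law $\pi$ is stationary for $Q$. Indeed, arrivals bring flow $\pi(w)1_{\{w\ne\emptyset\}}$ into $w$, and service completions bring flow $\sum_{j\notin w}\pi(jw)=\Lambda(w)\pi(w)$. Their sum is the flow out of $w$.

**Lemma 1.** *Suppose that a visit finds a list with law $\pi$, and let $X$ be the list it leaves behind. For $\operatorname{Re}x>-1$ and $z=1/(1+x)$,*

$$
\mathbb E[e^{-xS};X=w]=\pi(w)z^{K(w)+1}. \tag{7}
$$

*Proof.* During the visit, let $v$ and $v'$ be the lists ahead of and behind source 1. Let $q(v,v')$ be the expected time spent in this state, discounted at rate $x$. Write $v'^-$ for $v'$ without its last entry $\ell$. Then

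$$
(1+x+\Lambda(vv'))\,q(v,v')=1_{\{v'=\emptyset\}}\pi(v)+1_{\{v'\neq\emptyset\}}\rho_\ell\, q(v,v'^-)+\sum_{j\notin vv'}q(jv,v').
$$

Each transition shortens $v$ or lengthens $v'$, so this system is triangular and has a unique solution. The solution is $q(v,v')=\pi(vv')z^{K(v')+1}$, because both sides then equal $\pi(vv')z^{K(v')}(1+z\Lambda(vv'))$. The visit ends at rate one from the states $(\emptyset,w)$, which gives (7). ∎

Taking $x=0$ shows that visits preserve $\pi$. Absence periods also preserve it. The chain of lists at deliveries can reach the empty list from every state, so its stationary law is unique. Hence, in steady state, the lists found and left by a visit both have law $\pi$.

A visit that finds $k$ packets lasts for $k+1$ unit exponential times. Thus $\mathbb E[S]=m$ and $\mathbb E[Y]=1/\rho_1+m=1/\nu$.

## IV. AoI Analysis Using the Delivery-Cycle Technique

### A. MGF of the AoI Under the Two Policies

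The competitors evolve under $Q$ while source 1 is absent. Hence $\mathbb E[e^{sY}\mid X=\cdot\,]=\rho_1Rb^{K+1}$. Since $b^{K+1}=1+s\gamma$ and $R1=1/\theta$,

$$
u=1/\theta+\rho_1R\gamma. \tag{8}
$$

We next show that, for every function $f$,

$$
\mathbb E[e^{sT}f(X)]=\langle f\rangle+s\langle\varphi,(I+\chi\rho_1B)f\rangle. \tag{9}
$$

Given the occupancy path, the further source 1 arrivals during a visit form a Poisson process. Look backward from the last instant at which replacement is allowed. This gives $T=\min\{S,\zeta\}$ under self-preemption and $T=H+\min\{W,\zeta\}$ under non-preemption, where $\zeta$ is an independent exponential variable of rate $\rho_1$. Moreover,

$$
\mathbb E[e^{s\min\{t,\zeta\}}]=(\rho_1-se^{-\theta t})/\theta. \tag{10}
$$

*Self-preemptive policy.* Apply (10), and then (7) at $x=0$ and $x=\theta$. Since $(\rho_1-sa^{K+1})/\theta=1+s\varphi$, we obtain (9).

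*Non-preemptive policy.* Let $X^\circ$ be the list behind source 1 when its service starts. The time $H$ is independent of $(W,X^\circ)$, and the list evolves under $A$ during $H$. Thus (7) says that

$$
\mathbb E\big[e^{-xW}\,\big(((1+x)I-A)^{-1}g\big)(X^\circ)\big]=\langle z^{K+1},g\rangle\qquad\text{for every }g.
$$

Choose $g=((1+x)I-A)Bf=f+(x+s)Bf$. Then

$$
\mathbb E[e^{-xW+sH}f(X)]=\mathbb E[e^{-xW}(Bf)(X^\circ)]=\langle z^{K+1},f+(x+s)Bf\rangle.
$$

Using this at $x=0$ and $x=\theta$ together with (10) gives

$$
\mathbb E[e^{sT}f(X)]=\frac{\rho_1}\theta\langle f+sBf\rangle-\frac s\theta\langle a^{K+1},f+\rho_1Bf\rangle.
$$

This is (9), because $\varphi=(1-a^{K+1})/\theta$.

Substituting (8) and (9) into (6), and using $B1=b$, proves (1).

For (2), define operators on sequences by

$$
(\hat Af)_k=\beta_k(f_{k+1}-f_k),\qquad (\hat Qf)_k=(\hat Af)_k+1_{\{k>0\}}(f_{k-1}-f_k).
$$

Put $\hat R=(\theta I-\hat Q)^{-1}$ and $\hat B=((1-s)I-\hat A)^{-1}$. The recursions (3) are Gaussian elimination for the strictly diagonally dominant systems that define $h=\hat R\gamma$ and $y=\hat Bh$. Hence, for all rates,

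$$
\hat J=\langle\varphi,(I+\chi\rho_1\hat B)\hat R\gamma\rangle.
$$

For equal competitors, $\Lambda=\beta_K$. Then $A$ and $Q$ act on functions of $K$ as $\hat A$ and $\hat Q$, so $J=\hat J$. This proves Theorem 1. ∎

### B. Accuracy of the Explicit Formula for Arbitrary Rates

Let $\|\cdot\|$ be the norm of $L^2(\pi)$, and let a star denote the transpose with respect to $\langle\cdot,\cdot\rangle$. For a function of $K$, put

$$
D(f)^2=\sum_{k=1}^np_k|f_k-f_{k-1}|^2.
$$

Summing $\Lambda(w)\pi(w)=\sum_{j\notin w}\pi(wj)$ over lists of length $k$ gives $\mathbb E_\pi[\Lambda\mid K=k]=\beta_k$. Also, $\hat Q$ is reversible with respect to $(p_k)$. Therefore, for real functions $g$ of $K$,

$$
-\langle g,Qg\rangle=-\langle g,\hat Qg\rangle=D(g)^2.
$$

The chain $Q$ is not reversible in general. However, its queue length has the same drift in both directions of time, and this suffices for the following comparison.

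**Lemma 2.** *For complex functions $f,g$ of $K$ and $t\ge0$,*

$$
|\langle f,(e^{tQ}-e^{t\hat Q})g\rangle|\le tD(f)D(g),\qquad \|(e^{tQ}-e^{t\hat Q})g\|\le\sqrt{2t}\,D(g).
$$

*Proof.* The chain $Q^*$ removes the last entry at rate one, and inserts $j\notin w$ at the front at rate $\rho_j$. Hence $Q^*g=Qg$ for functions of $K$. Moreover, reversing lists preserves $\pi$ and $K$ and conjugates $Q$ to $Q^*$. So $\langle f,e^{tQ}g\rangle$ is symmetric in $f$ and $g$.

Let $g$ be real. The form $\mathcal E(v,v')=-\frac12\langle v,(Q+Q^*)v'\rangle$ is positive semidefinite. Put $g_t=e^{tQ}g$ and

$$
d=\langle g,g-g_t\rangle=\int_0^t\mathcal E(g,g_r)\,dr,\qquad x=\frac{\|g\|^2-\|g_t\|^2}2=\int_0^t\mathcal E(g_r,g_r)\,dr.
$$

The integral expression for $d$ uses $Q^*g=Qg$. The Cauchy–Schwarz inequality gives $d\le D(g)\sqrt{tx}$. Also, $\|g-g_t\|^2=2(d-x)$, so $0\le x\le d$. It follows that

$$
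0\le d\le tD(g)^2,\qquad \|g-g_t\|^2\le2D(g)\sqrt{tx}-2x\le tD(g)^2/2.
$$

The same argument applies to $\hat Q$. The second claim follows from the triangle inequality, applied to real and imaginary parts.

The form in the first claim is real and symmetric, and it vanishes when either argument is constant. Its value at a real pair $(g,g)$ is the difference of two numbers in $[0,tD(g)^2]$. Its matrix in $D$-orthonormal coordinates therefore has spectral norm at most $t$. This proves the first claim. ∎

Let $\sigma=\operatorname{Re}s<\min\{\rho_1,1/2\}$, and put

$$
\vartheta=\rho_1-\sigma,\qquad L=\sqrt{\frac2{(1-\sigma)(1-2\sigma)}}.
$$

Since $|a|\le1/(1+\vartheta)$, we have $|\varphi|\le1/\vartheta$ and $D(\varphi)\le1$. Expanding in orthonormal eigenvectors of $\hat Q$ gives

$$
D(\hat Rf)\le D(f)/\vartheta. \tag{11}
$$

Appendix A shows that, for every function $f$ of $K$,

$$
\|B^*\varphi\|\le L/\vartheta,\qquad |\langle\varphi,(B-\hat B)f\rangle|\le2|b|LD(f)/\vartheta. \tag{12}
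$$

Now write

$$
J-\hat J=\langle\varphi,(R-\hat R)\gamma\rangle+\chi\rho_1\langle B^*\varphi,(R-\hat R)\gamma\rangle+\chi\rho_1\langle\varphi,(B-\hat B)\hat R\gamma\rangle.
$$

Use $R-\hat R=\int_0^\infty e^{-\theta t}(e^{tQ}-e^{t\hat Q})\,dt$ and $\int_0^\infty e^{-\vartheta t}\sqrt t\,dt\le\vartheta^{-3/2}$. Lemma 2, (11), and (12) then yield

$$
|M(s)-\hat M(s)|\le|s|\,\nu D(\gamma)\left[\frac{\rho_1}{\vartheta^2}+\chi\rho_1^2L\left(\frac{\sqrt2}{\vartheta^{5/2}}+\frac{2|b|}{\vartheta^2}\right)\right]. \tag{13}
$$

For $s\le0$, we have $\vartheta\ge\rho_1$, $|b|\le1$, $D(\gamma)\le1$, and $L\le\sqrt2$. The right side of (13) is then at most

$$
|s|\left[\nu/\rho_1+\chi\big(2\nu/\sqrt{\rho_1}+2\sqrt2\,\nu\big)\right]\le(1+5\chi\sqrt\nu)\,|s|.
$$

Dividing by $|s|$ and letting $s\uparrow0$ gives the bound on the mean. This proves (4).

For (5), note that $S$ has the log-concave density

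$$
\sum_kp_k\frac{t^ke^{-t}}{k!}=\frac{e^{-t}}Z\prod_{j\ge2}(1+\rho_jt).
$$

A nonnegative variable with a log-concave density has an increasing failure rate, and hence satisfies $\mathbb E[S^i]\le i!\,(\mathbb E[S])^i$ [17]. On the circle $|s|=\nu/4$, this gives

$$
D(\gamma)^2\le\big\langle(1-\nu/2)^{-K-1}\big\rangle=\mathbb E[e^{\nu S/2}]\le\frac1{1-\nu m/2}\le2.
$$

On the same circle, $\vartheta\ge3\rho_1/4$, $|b|\le4/3$, and $L\le4/\sqrt3$. Substitution in (13) gives $|M-\hat M|\le28|s|=7\nu$. By Cauchy's estimate,

$$
|\Delta_1^{(i)}-\hat\Delta_1^{(i)}|\le7\nu\,i!\,(4/\nu)^i.
$$

Finally, $\Delta_1\ge\mathbb E[Y^2]/(2\mathbb E[Y])\ge1/(2\nu)$, so $\Delta_1^{(i)}\ge(2\nu)^{-i}$. This proves (5). The last assertion of Theorem 2 is proved in Appendix B. ∎

### C. Degree of the MGF

By (1), $M$ is rational and vanishes at infinity. The coefficients of its expansion at infinity are rational functions of the rates, finite at all positive rates. Kronecker's theorem [18] states that the degree of the reduced denominator equals the rank of the infinite Hankel matrix of these coefficients.

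A minor that is nonzero at one rate vector is nonzero outside the zero set of a nonzero polynomial. It therefore suffices to find, for each policy, one positive rate vector at which $M$ has $2^n-1$ distinct poles. Below, $U$ ranges over sets of competitors, $\rho_U=\sum_{j\in U}\rho_j$, and $r_U=\sum_{j\in U}r_j$.

*Self-preemptive policy.* Put $\Psi_l(\theta)=\langle a^K,R1_{\{K=l\}}\rangle$. As a function of $\theta$, it does not depend on $\rho_1$. Since $R1=1/\theta$ and $\langle Rf\rangle=\langle f\rangle/\theta$, the function $M$ equals

$$
-\frac{\nu\rho_1a}\theta\sum_{l=0}^nb^{l+1}\Psi_l(\theta) \tag{14}
$$

plus terms with poles only at $\theta=0$, $\theta=-1$, or $s=1$.

Set $\rho_j=r_j/\varepsilon$ for $j\ge2$, and let $\varepsilon\downarrow0$. Then $\varepsilon Q$ tends to the arrival generator with rates $r_j$. Under that generator, a list $w$ is complete at time $t$ with probability $\prod_{j\notin w}(1-e^{-r_jt})$. Also, $Z\pi(w)a^{K(w)}=\prod_{j\in w}\big(r_j/(z+\varepsilon)\big)$ at $\theta=z/\varepsilon$. Hence

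$$
\frac Z\varepsilon\,\Psi_n(z/\varepsilon)\longrightarrow\sum_U\frac{(-1)^{|U|}}{z+r_U}\sum_{w:\,w\cap U=\emptyset}\ \prod_{j\in w}\frac{r_j}z,
$$

locally uniformly away from the points $-r_U$.

For $U\neq\emptyset$, the inner sum at $z=-r_U$ is a nonzero rational function of $r$, since it equals one when $r_j=0$ for all $j\notin U$. Choose positive $r$ with distinct subset sums at which none of these functions vanishes. The limit then has $2^n-1$ nonzero poles, each with a nonzero residue.

Integrals around small disjoint circles about these poles converge. So, for small $\varepsilon$, $\Psi_n$ has at least $2^n-1$ distinct poles outside $\{0,-1\}$.

Fix such an $\varepsilon$ and such a pole $\theta_0$. Take the largest order of a pole at $\theta_0$ among $\Psi_0,\dots,\Psi_n$. The Laurent coefficient of that order in the sum in (14) is a nonzero polynomial evaluated at $1/(1+\theta_0-\rho_1)$. Thus, for all but finitely many $\rho_1$, all these poles are poles of $M$.

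*Non-preemptive policy.* Fix competitor rates with distinct subset sums, and let $\rho_1\to\infty$. Then $\rho_1\varphi\to1$ and $\rho_1R\to I$, so

$$
M(s)\longrightarrow\big(\langle\gamma\rangle-b+\langle Bb^{K+1}\rangle\big)/m,
$$

locally uniformly away from the points $1+\rho_U$. Independence of the arrivals gives $(e^{tA}b^K)(w)=b^n\prod_{j\notin w}(1-se^{-\rho_jt})$. Therefore

$$
\langle Bb^{K+1}\rangle=b^{n+1}\sum_U\frac{(-s)^{|U|}\,\pi\{w:w\cap U=\emptyset\}}{1+\rho_U-s}.
$$

Each nonempty $U$ contributes a distinct pole with a nonzero residue. The same contour argument shows that $M$ has at least $2^n-1$ poles for large $\rho_1$. This proves Theorem 3. ∎

### D. MGF of the AoI With General Service Times

Let $g_1$ and $g_2$ be the Laplace transforms of the service times of source 1 and of a competitor. In this subsection, $\theta=\lambda_1-s$.

Call the time from a source's entry into the server until its delivery an *occupation*, and let $\eta_j$ be its transform. Under non-preemption, $\eta_j=g_j$. Under self-preemption, a completed attempt contributes $g_j(x+\lambda_j)$, and an interrupted one contributes $\lambda_j(1-g_j(x+\lambda_j))/(x+\lambda_j)$. Summing over the number of interruptions gives

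$$
\eta_j(x)=\kappa_j(x)g_j(x+\lambda_j),\qquad \kappa_j(x)=\frac{x+\lambda_j}{x+\lambda_jg_j(x+\lambda_j)}.
$$

The state is now the number $k\in\{0,\dots,n\}$ of competitors present. During an occupation, it evolves under the generator $\hat A$ with birth rates $(n-k)\lambda_2$, independently of the occupation's length. The binomial theorem gives

$$
e^{t\hat A}=\sum_{i=0}^ne^{-i\lambda_2t}\mathbf P_i,\qquad \mathbf P_i(k,l)=(-1)^{i-n+l}\binom{n-k}i\binom i{n-l}.
$$

For a scalar function $f$, write $f[x]=\sum_if(x+i\lambda_2)\mathbf P_i$. Let $\mathbf D(k,l)=1_{\{l=k-1\}}$. Then $\mathbf C(x)=\eta_2[x]\mathbf D$ is the discounted transition matrix of one competitor occupation.

Start from a source 1 delivery that leaves $k$ competitors, and let $Y_0$ be the following absence period. For $x,y\ge0$, let the $(k,l)$ entry of $\mathbf V(x,y)$ be the expectation of $e^{-xY_0-yW}$ on the event that source 1 next enters the server with $l$ competitors behind it. We condition on the first idle period or competitor occupation.

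If source 1 does not arrive during it, the contribution is $\mathbf L\mathbf V$. For $k\ge1$, row $k$ of $\mathbf L$ is row $k$ of $\mathbf C(x+\lambda_1)$. The only nonzero entry of row 0 is $\mathbf L(0,1)=n\lambda_2/(x+\lambda_1+n\lambda_2)$.

If source 1 does arrive, the contribution is a matrix $\mathbf F$. The only nonzero entry of its row 0 is $\mathbf F(0,0)=\lambda_1/(x+\lambda_1+n\lambda_2)$. For $k\ge1$, an arrival that finds $j$ competitors waits for the rest of the current occupation and for $j-1$ further ones. Integrating over its arrival time gives

$$
\mathbf F(k,l)=\lambda_1\sum_{j=k}^n\sum_{i,i'=0}^n\frac{\eta_2(y+i'\lambda_2)-\eta_2(x+\lambda_1+i\lambda_2)}{x+\lambda_1-y+(i-i')\lambda_2}\,\mathbf P_i(k,j)\,\big(\mathbf P_{i'}\mathbf D\,\mathbf C(y)^{j-1}\big)(j,l).
$$

A quotient with equal arguments is read as $-\eta_2'$ at that argument. The row sums of $\mathbf L$ are below one, so

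$$
\mathbf V(x,y)=(I-\mathbf L)^{-1}\mathbf F. \tag{15}
$$

The chain at source 1 deliveries has transition matrix $\mathbf V(0,0)\eta_1[0]$. State $n$ is reachable from every state, so the stationary row vector $\boldsymbol\alpha$ is unique. The column vector of the values $\mathbb E[e^{sY}\mid X=k]$ is $\boldsymbol\Phi(s)=\eta_1(-s)\mathbf V(-s,-s)\mathbf 1$.

By (10), the MGF of the packet age at entry into the server, split by state, is

$$
\boldsymbol\omega=\boldsymbol\alpha\big(\lambda_1\mathbf V(0,0)-s\mathbf V(0,\theta)\big)/\theta.
$$

The row vector of the values $\mathbb E[e^{sT};X=k]$ is therefore

$$
\boldsymbol\tau=\begin{cases}\boldsymbol\omega\,g_1[-s],&\text{non-preemptive},\\ \big(\boldsymbol\omega+\boldsymbol\alpha\mathbf V(0,0)(\kappa_1[0]-I)\big)\,g_1[\theta],&\text{self-preemptive}.\end{cases}
$$

In the second line, the first term covers a successful first attempt. The other term covers one or more interruptions, after which only the last attempt contributes to $T$.

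Formula (6) remains valid, since deliveries are Markov renewal epochs. It gives

$$
M(s)=\frac{\boldsymbol\tau\,(\boldsymbol\Phi(s)-\mathbf 1)}{s\,\boldsymbol\alpha\boldsymbol\Phi'(0^-)}. \tag{16}
$$

This proves Theorem 4. ∎

## V. First Moment and Tail of the AoI

We return to exponential service. Differentiating (1) gives

$$
\Delta_1=\frac1{\rho_1}+\nu\left[\frac{\langle(K+1)(K+2)\rangle}2+\Big(\frac1{\rho_1}+\chi\Big)\langle\varphi\rangle+\rho_1J\right]_{s=0}.
$$

For $N=2$ and unit loads, this equals $73/30$ under self-preemption and $37/12$ under non-preemption, in agreement with [4, Theorems 2 and 3]. We compare with [4] because the two MGFs printed in the arXiv version of [5] contain misprints: they do not equal one at $s=0$. For $N=3$ and unit loads, the values are $2077/704$ and $7913/2112$.

**Remark 1.** Let $\nu_j$ be the delivery rate of source $j$. Then $\sum_j\nu_j<1$ and $\Delta_j\ge1/(2\nu_j)$. Applying (4) to each source gives, for all $N$ and all rates,

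$$
\sum_{j=1}^N\frac{|\Delta_j-\hat\Delta_j|}{\Delta_j}\le2+10\chi.
$$

Thus the relative error of the explicit formula, averaged over the sources, is $O(1/N)$.

**Remark 2.** If $\rho_1<1$, the leading term of the exact tail is explicit for arbitrary competitor rates. The nonzero eigenvalues of $Q$ have negative real parts, so every pole of (1) other than $s=\rho_1$ has a larger real part. As $\theta\to0$, we have $\theta R\gamma\to\langle\gamma\rangle$ and $\varphi\to K+1$. The residue at $s=\rho_1$ then gives, for the stationary AoI as $x\to\infty$,

$$
\Pr(\Delta_1(t)>x)\sim\frac{1+\rho_1m(1-\rho_1)^{-\chi}}{1+\rho_1m}\left(\sum_{k=0}^n\frac{p_k}{(1-\rho_1)^{k+1}}\right)e^{-\rho_1x}.
$$

## VI. Conclusion

We extended the two-source MGFs of [5] to any number of sources. With exponential service, one explicit formula is exact for equal competitors and gives the average AoI within a fixed number of mean service times for all rates. The exact MGF generically has exponential degree. For identical competitors, matrices of order $N$ suffice even with general service times.

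Theorem 3 limits the size of rational and matrix representations, but it is not a lower bound for all algorithms. We leave open whether the exact mean can be computed in polynomial time for arbitrary rates, and whether Theorem 2 has an analogue for general service times.

## Appendix A: Proof of (12)

For a function $v$, put $v^-(w)=v(w^-)$ and $v^-(\emptyset)=0$, where $w^-$ is $w$ without its last entry. Then $A^*v=v^--\Lambda v$. So $A^*-I$ has nonnegative off-diagonal entries and nonpositive row sums.

It follows that $v_t=e^{t(A^*-I)}1$ takes values in $[0,1]$, and $\langle v_t\rangle=e^{-t}$. Put $\xi=\int_0^\infty e^{\sigma t}v_t\,dt$. Then $|B^*\varphi|\le\xi/\vartheta$ pointwise, $\langle\xi\rangle=1/(1-\sigma)$, and

$$
\|\xi\|^2\le\int_0^\infty\!\!\int_0^\infty e^{\sigma(t+t')-\max\{t,t'\}}\,dt\,dt'=L^2.
$$

This proves the first inequality.

Next, $(1-\sigma+\Lambda)\xi=1+\xi^-$ and $\|\xi^-\|^2=\langle\Lambda\xi^2\rangle$. Multiply the first identity by $\xi$ and average. Since $(1-\sigma)\|\xi\|^2\ge(1-\sigma)\langle\xi\rangle^2=\langle\xi\rangle$, we get

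$$
\langle\Lambda\xi^2\rangle\le\langle\xi,\xi^-\rangle\le\|\xi\|\,\langle\Lambda\xi^2\rangle^{1/2}.
$$

Hence $\langle\Lambda\xi^2\rangle\le L^2$. Now $B-bI=bBA$ and $\langle\Lambda|f_{K+1}-f_K|^2\rangle=D(f)^2$. By the Cauchy–Schwarz inequality,

$$
|\langle\varphi,(B-bI)f\rangle|\le\frac{|b|}\vartheta\big\langle\xi\Lambda|f_{K+1}-f_K|\big\rangle\le\frac{|b|LD(f)}\vartheta.
$$

The same argument applies to $\hat B$, with $w$, $w^-$, $\pi(w)$, and $\Lambda(w)$ replaced by $k$, $k-1$, $p_k$, and $\beta_k$. Adding the two bounds proves the second inequality. ∎

## Appendix B: The Bound in Terms of the Rate Spread

For a function $f$ of $K$, put $\tilde f=\hat Rf$ and

$$
r_f=(Q-\hat Q)\tilde f=(Q^*-\hat Q)\tilde f=(\Lambda-\beta_K)(\tilde f_{K+1}-\tilde f_K).
$$

This residual is orthogonal to all functions of $K$. We have $(R-\hat R)\gamma=Rr_\gamma$ and $\varphi=(\theta I-Q^*)\tilde\varphi+r_\varphi$. Hence $J-\hat J=\langle r_\varphi,Rr_\gamma\rangle$ when $\chi=0$.

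Given $K=k$, the indicators $1_{\{j\notin w\}}$ have pairwise nonpositive covariances under $\pi$. For a given pair, this is equivalent to $e'_{k-2}e'_k\le(e'_{k-1})^2$, where the $e'_l$ are the elementary symmetric polynomials of the remaining competitor rates. That inequality follows from Newton's inequalities.

The indicators have a fixed sum, so subtracting $\rho_{\min}$ from each coefficient of $\Lambda$ does not change its conditional variance. Thus

$$
\operatorname{Var}(\Lambda\mid K=k)\le\sum_{j\ge2}(\rho_j-\rho_{\min})^2\Pr(j\notin w\mid K=k)\le\delta\beta_k.
$$

Together with (11), this gives $\|r_f\|\le\sqrt\delta\,D(f)/\vartheta$. Since $\|R\|\le1/\vartheta$, we obtain $|J-\hat J|\le\delta/\rho_1^3$ for $s\le0$. Therefore

$$
|M(s)-\hat M(s)|\le|s|\nu\delta/\rho_1^2\le|s|\delta/\rho_1.
$$

Dividing by $|s|$ and letting $s\uparrow0$ gives the bound on the mean. ∎
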